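\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{definition*}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\CSM}{\textsc{Constrained Stable Matchings}$(\Gamma)$}
\newcommand{\OSM}{\textsc{Optimal Stable Matching}$(\Gamma)$}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\imp}{\Rightarrow}

\begin{document}

\title{A dichotomy for stable matchings with side constraints and objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A market designer who insists on stability can efficiently force some pairs and forbid others. We determine what else can be asked for in many-to-one markets with strict rankings and quotas. Fix any language of constraints that may be imposed, as often as desired, on any participants. Each constraint is presented as a choice among lists of forced and forbidden pairs, a format that covers every efficiently checkable condition on the partners of a bounded number of participants. If one of three operations on stable matchings (meet, join or median) preserves the whole language, then all solutions can be generated with polynomial delay. For every other language, feasibility is \NP-complete. We prove a corresponding dichotomy for minimising sums of cost functions. For constraints that do not refer to preferences, the median alone marks the boundary. Finite costs that do not refer to preferences are \NP-hard to minimise unless, on the stable matchings of every market, they are sums of firm-by-firm terms.
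\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

A two-sided market of workers and firms can have exponentially many stable matchings, and a market designer will rarely be indifferent between them. \citet{GNY} show how to generate those that include certain pairs and exclude others. They present this as one instance of a broader question: is there a stable matching with a property that the designer wants? In this paper we ask for which kinds of property that question can be answered efficiently.

Take a market of junior doctors and hospitals, in which the rural hospitals are grouped into districts of two. In each district the designer would like a cardiologist to be hired. One way to say this is to name two candidates, and to require that doctor $A$ joins the first hospital or doctor $B$ joins the second. Another is to require that one of the two hospitals hires some cardiologist. Neither is a list of forced and forbidden pairs, and the two sound much alike. Yet we will see that any number of requirements of the first kind can be handled in polynomial time, while requirements of the second kind make the problem \NP-complete. Similarly, it is known to be easy to keep couples at the same hospital, and we will see that it is \NP-complete to keep them in the same city.

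To treat all such requirements together we use the following notion, which is made precise in Section~\ref{sec:languages}.

\begin{definition*}
A \emph{constraint} names finitely many participants. It accepts or rejects a matching according to who their partners are, and possibly according to how they and their partners rank one another. A \emph{language} is a set of constraints that is closed under renaming participants.
\end{definition*}

Every language $\Gamma$, finite or infinite up to renaming, poses its own problem.

\medskip
\CSM: \emph{Given a many-to-one market and constraints from $\Gamma$, decide whether some stable matching satisfies all of them, and generate every stable matching that does.}
\medskip

We assume that each constraint is supplied as a \emph{menu}: several lists of forced and forbidden pairs, at least one of which must be obeyed. A menu can be computed in polynomial time for any efficiently checkable constraint that names a bounded number of participants, even if these are firms with large quotas.

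Our main result, Theorem~\ref{thm:constraints}, settles the complexity of this problem for every $\Gamma$. There are three classical ways of combining stable matchings. The \emph{meet} gives each worker the better of two employers, the \emph{join} gives the worse of two, and the \emph{median} gives the middle of three. If one of these operations preserves every constraint of $\Gamma$ in every market, then the solutions can be generated with polynomial delay. Otherwise it is \NP-complete to decide whether there is a solution, even when no participant is named twice.

A designer may also have wishes that can be traded against one another. Theorem~\ref{thm:costs} classifies all languages of cost functions, where the aim is to minimise total cost over stable matchings. There are four tractable cases, and everything else is \NP-hard.

The answers are sharpest when constraints and costs are \emph{blind}, meaning that they look at who is matched with whom and never at preferences. Diversity targets and rules about siblings are blind. A blind language of constraints is tractable if it is closed under medians and is \NP-complete otherwise. A blind language of finite costs is \NP-hard unless each cost coincides, on the stable matchings of every market, with a sum of firm-by-firm terms (Theorem~\ref{thm:blind} and Corollary~\ref{cor:blind}). So among finite blind objectives, the class recently solved by \citet{CS} is in this sense the largest possible, unless $\textsf{P}=\NP$. Theorem~\ref{thm:explicit} makes the criterion explicit for logical conditions on disjoint pairs and for distributional constraints.

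The rest of the introduction outlines the argument and reviews earlier work. Section~\ref{sec:environment} sets up markets and languages. Section~\ref{sec:linking} shows how to wire small markets together. Section~\ref{sec:dichotomy} states the algorithms and the two dichotomies, and Section~\ref{sec:blind} treats blind languages. Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Overview of the argument}

A stable matching is described by the answers to questions of the form ``does worker $w$ end up somewhere worse than firm $f$?'' On these answers the meet, join and median act as \textsc{and}, \textsc{or} and majority vote. Fixing an answer amounts to forbidding some pairs. Our algorithms therefore need only repeated calls to an algorithm for forced and forbidden pairs, together with standard tools for Boolean variables.

The converse requires more, since all we know about a bad language is that each operation fails somewhere. We take the markets in which the failures occur and use copies of them as components. A market where the meet fails insists that at least one of two things happens. A market where the join fails insists that at most one does. Together they make a Boolean variable. A market where the median fails insists that at least one of three things happens, and so makes a clause.

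The components are connected by new acceptable pairs whose only role is to block. These pairs must never be matched, because we have no idea how a constraint reacts to an unfamiliar partner. We arrange for all connections to point in the same direction, and then the rural hospitals theorem keeps every new pair out of every stable matching.

Blind constraints have an extra symmetry. When two matchings differ in several independent places, we may choose separately in each place which matching the workers prefer. A blind constraint cannot tell these markets apart. This is what eliminates the meet and the join as separate cases, and what forces the firm-by-firm structure.

\subsection{Related work}

Forced pairs are treated by \citet{GI}, forbidden pairs by \citet{Dias}, and many-to-one assignment constraints by \citet{GNY}. \citet{Garg} handles meet-closed constraints, given a way to advance from an infeasible point. Our Algorithm~\ref{alg:meet} is that method applied to menus. \citet{ILG} minimise linear costs, and \citet{CMS} optimise sums of individual scores in many-to-one markets.

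The closest papers are two recent ones. \citet{CS} minimise sums of arbitrary functions of each firm's workforce, by turning them into linear costs. \citet{FFH} characterise when a problem over stable matchings can be represented as a minimum cut over rotations, and apply this to siblings. Their characterisation describes the reach of one method. It does not say that problems outside it are hard, and indeed either--or constraints are tractable although their solutions do not form a sublattice. Hardness is known for particular requirements, such as exchange stability \citep{Irving} and robustness \citep{Genc}. We know of no earlier classification of all languages.

Our theorems are modelled on the Boolean dichotomies of \citet{Schaefer} and \citet{CCJK}, and each of our tractable cases has a counterpart there. Medians of stable matchings are studied by \citet{TS}, the link between stability and 2-SAT is developed by \citet{Feder}, and either--or constraints are a known tractable class in constraint satisfaction \citep{CCJ}. Using extra acceptable pairs to impose an order is familiar from constructions of markets with a prescribed lattice \citep{IL,CR}. Those constructions are free to choose the participants and their partners. We must leave the partners in a given market untouched, which prevents us from identifying variables as one does in a Boolean formula (see Appendix~\ref{app:cycle}). The new contributions are thus the hardness of all remaining languages and the structure of the blind ones.

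\section{Matching problems with general constraints}\label{sec:environment}

Section~\ref{sec:markets} recalls what we need about stable matchings. Section~\ref{sec:languages} defines the designer's problems and introduces a working example.

\subsection{Markets and their stable matchings}\label{sec:markets}

Workers and firms are drawn from two disjoint infinite pools. An \emph{assignment} is a finite set $\mu$ of worker-firm pairs in which no worker appears twice. We write $\mu(v)$ for the set of partners of participant $v$, and identify it with the employer when $v$ is an employed worker. We call $|\mu(v)|$ the \emph{head count} of $v$.

A \emph{market} consists of finite nonempty sets of workers and firms, a quota $q(f)\geq1$ for each firm, a strict ranking of the other side for each participant, and a set of \emph{acceptable} pairs. A \emph{matching} is an assignment of acceptable pairs that respects the quotas. An acceptable pair $(w,f)\notin\mu$ \emph{blocks} $\mu$ if $w$ is unemployed or prefers $f$ to $\mu(w)$, and $f$ has a vacancy or prefers $w$ to a member of $\mu(f)$. A matching is \emph{stable} if no pair blocks it. Stable matchings always exist \citep{GS}.

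We use four known facts. The first two can be found in \citet{RS90}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Each participant has the same head count in all stable matchings.
\item\label{F2} If $\mu$ and $\nu$ are stable, then giving each worker the better of the two employers yields a stable matching $\mu\wedge\nu$, and giving each the worse yields a stable matching $\mu\vee\nu$.
\item\label{F3} If $\mu$ and $\nu$ are stable and $\mu(f)\neq\nu(f)$ then, after possibly exchanging $\mu$ and $\nu$, firm $f$ prefers every worker in $\nu(f)$ to every worker in $\mu(f)\setminus\nu(f)$ \citep{RS89}.
\item\label{F4} Given a list of forced and forbidden pairs, one can decide in polynomial time whether a stable matching obeys it, and if so find the worker-optimal and the firm-optimal one that does \citep{GNY}.
\end{enumerate}

Write $\mu\leq\nu$ if every worker weakly prefers $\mu$. The least stable matching is then the worker-optimal one. Facts \ref{F1}--\ref{F3} have the following standard consequence.

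\begin{lemma}\label{lem:chain}
For each participant $v$, the sets $\mu(v)$ with $\mu$ stable can be linearly ordered so that $\wedge$ gives $v$ the earlier of two sets and $\vee$ gives the later. A firm's workforce in a stable matching is determined by its least preferred member.
\end{lemma}

We call this order the \emph{chain} of $v$. The \emph{median} of stable matchings $\mu_1,\mu_2,\mu_3$ is the stable matching $(\mu_1\wedge\mu_2)\vee(\mu_1\wedge\mu_3)\vee(\mu_2\wedge\mu_3)$. It gives each participant the middle of three elements of its chain.

For each pair $(w,f)$ that lies in some stable matching but not in the firm-optimal one, define the \emph{indicator}
\[
x_{w,f}(\mu)=\begin{cases}1&\text{if $w$ strictly prefers $f$ to $\mu(w)$,}\\0&\text{otherwise.}\end{cases}
\]
The indicators determine a stable matching: if $w$ prefers $f=\mu(w)$ to $\nu(w)$, then $x_{w,f}(\mu)=0$ and $x_{w,f}(\nu)=1$. They are all $0$ at the least stable matching and all $1$ at the greatest. Meet, join and median act on them as minimum, maximum and majority. Finally, $w$ is always employed, so the value of $x_{w,f}$ can be fixed by forbidding pairs that contain $w$.

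\subsection{Constraints, costs and languages}\label{sec:languages}

Let $K$ be a set of participants in a market. The \emph{view} of $K$ under a matching $\mu$ consists of the pairs of $\mu$ with a member in $K$, together with the rankings that the members of $K$ and their partners have of one another.

\begin{definition}\label{def:constraint}
A \emph{constraint} is a finite set $K$ of participants, called its \emph{scope}, and a rule that accepts or rejects each view of $K$. A \emph{cost function} $\varphi$ has a finite scope and gives each view a value in $\mathbb{Q}\cup\{\infty\}$. Its \emph{domain} is the constraint $\varphi<\infty$. Either is \emph{blind} if it ignores the rankings in the view. A \emph{language} is a set of constraints, or of cost functions, closed under permutations of the two pools.
\end{definition}

A constraint applies in every market that contains its scope. It is not shown the quotas or which pairs are acceptable, and to compare a worker's employer with particular firms it should name those firms. We regard a constraint as a cost function with values $0$ and $\infty$ whenever this is convenient.

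A \emph{menu} for a constraint in a given market is a collection of lists of forced and forbidden pairs, such that a stable matching satisfies the constraint exactly when it obeys at least one list.

\begin{lemma}\label{lem:menu}
In a market with $N$ participants, a constraint whose scope has size $k$ has a menu of at most $N^k$ lists. It can be found with at most $N^k$ uses of \ref{F4} and $N^k$ evaluations of the constraint.
\end{lemma}

The input to \CSM{} is a market and a collection of constraints from $\Gamma$, each given by a menu. Scopes may be of any size. For a language of cost functions the problem is as follows.

\medskip
\OSM: \emph{Given a market and cost functions $\varphi_1,\dots,\varphi_m\in\Gamma$, not necessarily distinct, find a stable matching that minimises $\sum_i\varphi_i$, or report that the sum is always infinite.}
\medskip

Here each $\varphi_i$ is given by a menu for its domain and an oracle for its values. If $\varphi_i$ is finite then the menu is trivial. Our hardness proofs use only renamed copies of a few fixed members of $\Gamma$, so they do not exploit these input conventions.

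\begin{definition}\label{def:closed}
A constraint is \emph{meet-closed} if, in every market containing its scope, the meet of two stable matchings that satisfy it also satisfies it. \emph{Join-closed} and \emph{median-closed} are defined in the same way, the latter with three stable matchings.
\end{definition}

\begin{example}\label{ex:main}
The \emph{cyclic market} of \citet{GS} has workers $w_0,w_1,w_2$ and firms $f_0,f_1,f_2$. Quotas are one, all pairs are acceptable, and the rankings from best to worst are
\begin{align*}
w_0&:\ f_0,\ f_1,\ f_2 & f_0&:\ w_1,\ w_2,\ w_0\\
w_1&:\ f_1,\ f_2,\ f_0 & f_1&:\ w_2,\ w_0,\ w_1\\
w_2&:\ f_2,\ f_0,\ f_1 & f_2&:\ w_0,\ w_1,\ w_2.
\end{align*}
Its stable matchings are $L_0<L_1<L_2$, where $L_j$ assigns $w_i$ to $f_{i+j}$ with indices modulo three. The pair $e=(w_0,f_1)$ lies only in $L_1$.

Place two copies of this market side by side, with no acceptable pairs between them, and let $e'$ be the counterpart of $e$. The nine stable matchings can be written as $(j,j')\in\{0,1,2\}^2$. One designer wants at least one of $e$ and $e'$ to be matched. Another wants at most one. We return to them in Section~\ref{sec:example}.
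\end{example}

\section{Trimming and linking markets}\label{sec:linking}

This section provides the two operations from which our hard instances are built. To \emph{trim} a market to stable matchings $\mu_1,\dots,\mu_k$ is to declare every pair outside $\mu_1\cup\dots\cup\mu_k$ unacceptable. Rankings are unchanged, and hence so are views.

\begin{lemma}\label{lem:trim}
After trimming, $\mu_1,\dots,\mu_k$ are still stable, with the same meets, joins and medians. Every indicator of the trimmed market takes both values on $\{\mu_1,\dots,\mu_k\}$.
\end{lemma}

When we trim to two matchings $\mu$ and $\nu$, the indicators therefore split into the set $X_\mu$ of those equal to $1$ at $\mu$ and the set $X_\nu$ of those equal to $1$ at $\nu$. All indicators are $0$ at $\mu\wedge\nu$ and all are $1$ at $\mu\vee\nu$.

The second operation joins markets together.

\begin{definition}
A \emph{network} is a sequence of markets on disjoint participants, called \emph{blocks}, and a set of implications $x\imp y$. In each implication, $x$ is an indicator of some block and $y$ is an indicator of a strictly later block. A \emph{state} is a choice of one stable matching in each block such that all implications hold.
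\end{definition}

The smallest useful block is a \emph{switch}. It has two workers and two firms of quota one, all pairs acceptable, and rankings
\[
u_1:\ g_1,g_2\qquad u_2:\ g_2,g_1\qquad g_1:\ u_2,u_1\qquad g_2:\ u_1,u_2.
\]
A switch has two stable matchings and its two indicators always agree, so we treat it as a single Boolean variable. For a switch $s$ and a set $Y$ of indicators, $Y\imp s$ abbreviates the implications $y\imp s$ for all $y\in Y$. The notation $s\imp Y$ is analogous.

\begin{lemma}\label{lem:link}
From a network one can construct in polynomial time a market containing all the blocks, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The rankings within each block are unchanged, and each participant of a block gains at most one acceptable partner for each implication involving that block. The remaining participants have quota one if they are firms, and at most three acceptable partners.
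\item No stable matching gives a participant of a block a partner outside that block.
\item The restrictions of the stable matchings to the blocks are exactly the states.
\end{enumerate}
\end{lemma}

The lemma says that a constraint or cost function placed on a block behaves in the large market just as it did in the block alone. To prove hardness it is therefore enough to build networks. The requirement that implications point forwards is what makes the construction work, as Appendix~\ref{app:cycle} shows.

\section{The dichotomy}\label{sec:dichotomy}

Section~\ref{sec:constraints} deals with constraints and Section~\ref{sec:costs} with objectives. Section~\ref{sec:example} illustrates the first of these on Example~\ref{ex:main}.

\subsection{The dichotomy: constraints}\label{sec:constraints}

We use two feasibility tests. The first is for meet-closed constraints, and its mirror image serves for join-closed ones.

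\begin{algorithm}\label{alg:meet}\leavevmode
\begin{description}
\item[Step 1.1.] Let $\mu$ be the least stable matching.
\item[Step 1.2.] If $\mu$ satisfies all constraints, return it. Otherwise choose a constraint $C$ that it violates.
\item[Step 1.3.] For each list on the menu of $C$, find the least stable matching $\nu\geq\mu$ that obeys the list, if there is one. If none is found for any list, report infeasibility.
\item[Step 1.4.] Replace $\mu$ by the meet of the matchings found, and go to Step 1.2.
\end{description}
\end{algorithm}

The second test is for median-closed constraints.

\begin{algorithm}\label{alg:median}\leavevmode
\begin{description}
\item[Step 2.1.] Add the constraint that accepts every matching.
\item[Step 2.2.] For each constraint $C$, record every clause of at most two literals on the indicators that holds in all stable matchings satisfying $C$.
\item[Step 2.3.] Solve the recorded instance of 2-SAT. Return the stable matching that a solution describes, or report infeasibility.
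\end{description}
\end{algorithm}

Unless $\textsf{P}=\NP$, these tests cover every tractable language.

\begin{theorem}\label{thm:constraints}
Let $\Gamma$ be a language of constraints. If all of its members are meet-closed, or all are join-closed, or all are median-closed, then \CSM{} can be solved with polynomial delay when constraints are given by menus.

Otherwise it is \NP-complete to decide whether a solution exists. This remains so when the scopes are pairwise disjoint and the number of acceptable partners of each participant is bounded by a constant depending only on $\Gamma$.
\end{theorem}

\subsection{The dichotomy: objectives}\label{sec:costs}

In the next definition each condition is required in every market containing the scope of $\varphi$, and $\mu$ and $\nu$ range over its stable matchings.

\begin{definition}\label{def:costs}
A cost function $\varphi$ is
\begin{enumerate}[label=(\roman*)]
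\item \emph{submodular} if $\varphi(\mu\wedge\nu)+\varphi(\mu\vee\nu)\leq\varphi(\mu)+\varphi(\nu)$;
\item \emph{worker-aligned} if $\varphi(\mu\wedge\nu)\leq\varphi(\mu)$ whenever $\varphi(\nu)<\infty$;
\item \emph{firm-aligned} if $\varphi(\mu\vee\nu)\leq\varphi(\mu)$ whenever $\varphi(\nu)<\infty$;
\item \emph{median-flat} if its domain is median-closed and it takes at most one finite value on the stable matchings of the market.
\end{enumerate}
\end{definition}

In cases (ii) and (iii) the designer agrees with one side of the market about which feasible matching is best. In case (iv) there is nothing to optimise. Only case (i) allows real trade-offs.

\begin{theorem}\label{thm:costs}
Let $\Gamma$ be a language of cost functions. If one of the four properties in Definition~\ref{def:costs} is shared by all members of $\Gamma$, then \OSM{} can be solved in polynomial time, given menus for the domains and oracles for the values. Otherwise it is \NP-hard.
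\end{theorem}

\subsection{The dichotomy: an example}\label{sec:example}

The first designer of Example~\ref{ex:main} imposes an \emph{either--or} constraint, namely $e\in\mu$ or $e'\in\mu$. It is not meet-closed, since $(0,1)$ and $(1,0)$ satisfy it and $(0,0)$ does not. In particular it has no worker-optimal solution. However, of any three matchings that satisfy it, in any market, two contain the same one of $e$ and $e'$. The median then contains that pair as well. So either--or constraints are median-closed.

Let $p=x_{w_0,f_0}$ and $r=x_{w_0,f_1}$, and use primes for the second copy. Then $e\in\mu$ exactly when $p=1$ and $r=0$. Besides the clauses that describe stability, Step 2.2 records
\[
p\vee p',\qquad p\vee\neg r',\qquad \neg r\vee p',\qquad \neg r\vee\neg r',
\]
and these leave the five solutions $(0,1)$, $(1,0)$, $(1,1)$, $(1,2)$ and $(2,1)$.

The second designer is content with $(0,1)$, $(2,1)$ and $(1,0)$, but not with their median $(1,1)$. The matching $(1,1)$ is also the meet of $(1,2)$ and $(2,1)$, and the join of $(0,1)$ and $(1,0)$. By Theorem~\ref{thm:constraints}, this one small market shows that constraints of the form ``not both of these pairs'' are \NP-complete.

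\section{Constraints and costs that ignore preferences}\label{sec:blind}

A blind constraint or cost function can be evaluated on an assignment without reference to a market. Section~\ref{sec:structure} restates the criteria for tractability in the same terms, and Section~\ref{sec:explicit} applies them.

\subsection{The structure of blind languages}\label{sec:structure}

We first ask in which ways given assignments can be stable together. Let $\mu_1,\dots,\mu_k$ be assignments with the same head counts, on a finite set of participants. Give each participant $v$ a weak order $\preceq_v$ on $\{1,\dots,k\}$ in which $i$ and $j$ are tied exactly when $\mu_i(v)=\mu_j(v)$. Call these orders \emph{coherent} if $w$ and $f$ order $i$ and $j$ in the same way whenever $(w,f)$ lies in exactly one of $\mu_i$ and $\mu_j$.

\begin{lemma}\label{lem:realise}
The orders are coherent if and only if there is a market in which $\mu_1,\dots,\mu_k$ are stable and each $\preceq_v$ is induced by the chain of $v$. The acceptable pairs can be taken to be $\mu_1\cup\dots\cup\mu_k$.
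\end{lemma}

Thus a blind constraint is median-closed exactly when the following holds: for any three assignments that satisfy it and have the same head counts, and any coherent orders, it accepts the assignment that gives each participant the middle set of partners.

For two assignments there is a simpler notion. Say that assignments $\mu',\nu'$ are a \emph{splicing} of $\mu,\nu$ if $\{\mu'(v),\nu'(v)\}=\{\mu(v),\nu(v)\}$ for every participant $v$. In other words, $\mu'$ follows $\mu$ in some parts of the market and $\nu$ in the rest, and $\nu'$ does the opposite.

\begin{theorem}\label{thm:blind}
For a blind cost function $\varphi$ the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\varphi$ is submodular.
\item $\varphi(\mu')+\varphi(\nu')=\varphi(\mu)+\varphi(\nu)$ whenever $\mu,\nu$ are assignments with the same head counts and $\mu',\nu'$ is a splicing of them.
\item $\varphi$ is \emph{separable}: in every market containing its scope there are functions $\varphi_f$, with values in $\mathbb{Q}\cup\{\infty\}$, such that $\varphi(\mu)=\sum_f\varphi_f(\mu(f))$ for every stable $\mu$.
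\end{enumerate}
These conditions hold whenever $\varphi$ is worker-aligned or firm-aligned.
\end{theorem}

The functions $\varphi_f$ may depend on the market. Combining the three theorems gives the following.

\begin{corollary}\label{cor:blind}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For a language $\Gamma$ of blind constraints, \CSM{} can be solved with polynomial delay if all members are median-closed. Any one member that is not, together with its renamed copies, makes feasibility \NP-complete.
\item For a language $\Gamma$ of blind cost functions, \OSM{} can be solved in polynomial time if all members are separable or all are median-flat, and is \NP-hard otherwise. When all costs are finite, the second case is contained in the first.
\item A blind constraint has a worker-optimal solution in every market where it has a solution if and only if, in every market, it is equivalent on stable matchings to giving each firm a set of permitted workforces.
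\end{enumerate}
\end{corollary}

In a one-to-one market, a satisfiable restriction on each firm's workforce is just a list of forbidden pairs. Part (iii) therefore explains the special position of the constraints of \citet{GNY}. Any blind constraint that guarantees a worker-optimal solution reduces to theirs in each such market.

\subsection{Two explicit classifications}\label{sec:explicit}

A \emph{logical constraint} fixes pairs $e_1,\dots,e_k$, no two of which share a participant, and a set $R\subseteq\{0,1\}^k$. It requires that the vector recording which $e_j$ are matched belongs to $R$.

A \emph{distributional constraint} has a scope $K$ that lies on one side of the market. Everyone in the opposite pool has a type, such as a speciality or a city, and each type occurs infinitely often in the pool. The \emph{profile} of $v\in K$ is the multiset of types of its partners. The constraint specifies which $K$-tuples of profiles are admissible.

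\begin{theorem}\label{thm:explicit}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A logical constraint is median-closed if and only if it is a conjunction of forced pairs, forbidden pairs and either--or constraints.
\item A distributional constraint is median-closed if and only if, for each vector of head counts on $K$, the admissible tuples with those head counts form a Cartesian product over $K$.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:blind}, every other constraint of either kind generates an \NP-complete language. Part (i) says that either--or is the only logical connective that can be added to forced and forbidden pairs. ``Not both'', ``if this pair then that one'', ``exactly one of two'' and ``at least one of three'' are all hard.

Part (ii) says that caps on regional head counts are harmless, and so are arbitrary rules on the composition of a single firm. Any rule that ties the compositions of different firms together at fixed head counts is hard. For instance, two hospitals with one doctor each may have $(1,0)$ or $(0,1)$ cardiologists but not $(0,0)$, and this is not a product. Nor is the requirement that two workers are employed in the same city, provided that there are at least two cities. This proves the hardness claims made at the start of the paper.

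\newpage
\appendix
\section*{APPENDIX}

\section{Proofs omitted from the main text}\label{app:proofs}

\subsection*{Lemmas \ref{lem:chain}--\ref{lem:link}}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Order a worker's employers from best to worst. For a firm $f$, let $\mu$ and $\nu$ be as in \ref{F3}. By \ref{F1} the set $\mu(f)\setminus\nu(f)$ is nonempty, so the least preferred member of $\mu(f)$ is ranked below all of $\nu(f)$. Distinct workforces therefore have distinct least preferred members, and we order them by this member from worst to best. A worker $w\in\nu(f)\setminus\mu(f)$ prefers $\mu(w)$ to $f$, as otherwise $(w,f)$ blocks $\mu$. Hence $\nu(f)\subseteq(\mu\vee\nu)(f)$ and $(\mu\wedge\nu)(f)\subseteq\mu(f)$. Both inclusions are equalities by \ref{F1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:menu}]
Participants with head count zero need no attention, by \ref{F1}. For each other worker in the scope, choose an employer and force that pair. For each other firm $f$ in the scope, choose a worker $w$, force $(w,f)$, and forbid $f$ all workers that it ranks below $w$. This gives at most $N^k$ lists, and every stable matching obeys one. By Lemma~\ref{lem:chain}, all stable matchings that obey the same list have the same view. For each list use \ref{F4} to look for such a matching, and keep the list if one is found and it satisfies the constraint.
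\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Removing acceptable pairs creates no blocking pair, and the three operations depend only on the rankings. Let $x_{w,f}$ be an indicator of the trimmed market. Then $f=\mu_i(w)$ for some $i$. The employer of $w$ in the firm-optimal matching is worse than $f$ and equals $\mu_j(w)$ for some $j$. So $x_{w,f}(\mu_i)=0$ and $x_{w,f}(\mu_j)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
We first observe that in any market, for a stable $\mu$ and an indicator $x_{w',f}$,
\begin{equation}\label{eq:firm}
x_{w',f}(\mu)=1\iff\text{$f$ is full and strictly prefers all of $\mu(f)$ to $w'$.}
\end{equation}
The forward direction is stability. For the converse suppose that $x_{w',f}(\mu)=0$. If $\mu(w')=f$ then the right side fails. Otherwise $w'$ prefers $\mu(w')$ to $f$. Take a stable $\nu$ containing $(w',f)$. Then $\mu\vee\nu$ contains this pair and $\mu$ does not, so $\nu(f)$ is later than $\mu(f)$ in the chain of $f$. By \ref{F3}, $f$ prefers $w'$ to the members of the nonempty set $\mu(f)\setminus\nu(f)$, and again the right side fails.

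Now replace each implication $x\imp y$ by $x\imp s$ and $s\imp y$, where $s$ is a new switch placed between the two blocks. The states of the new network restrict to exactly the states of the old one, and any two blocks are now joined by at most one implication. From here on, blocks include the new switches.

Take the union of the blocks. For each implication $x_{w,g}\imp x_{w',f}$ make the pair $(w,f)$ acceptable, and call it a \emph{link}. Distinct implications give distinct links. Worker $w$ ranks $f$ below $g$ and above all later firms of its own block. Firm $f$ ranks $w$ above $w'$ and below all earlier workers of its own block. Complete the rankings arbitrarily. This gives (i).

Let $\mu$ be a union of stable matchings of the blocks. Only a link can block it. Worker $w$ prefers $f$ to $\mu(w)$ exactly when $x_{w,g}(\mu)=1$. By \eqref{eq:firm}, firm $f$ has a vacancy or prefers $w$ to one of its workers exactly when $x_{w',f}(\mu)=0$. So a link blocks $\mu$ exactly when its implication fails, and $\mu$ is stable if and only if it is a state.

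In particular the union of the least stable matchings is stable, since all its indicators are $0$. By \ref{F1}, in every stable matching of the large market each block has as many employed workers as filled positions. Suppose that some stable matching uses a link, and consider the first block that has a worker matched along a link. Links into the firms of this block come from earlier blocks and so are unused. All its filled positions are therefore held by its own workers, and at least one more of its workers is employed elsewhere. This contradiction proves (ii). A stable matching without links restricts to a stable matching of each block, so (iii) follows from the previous paragraph.
\end{proof}

In the reductions below, every block is a copy of one of finitely many markets that depend only on $\Gamma$. A constraint on such a block has a menu of constant size, with one list forcing each stable matching of the block that satisfies it.

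\subsection*{Theorem \ref{thm:constraints}}

\noindent\textbf{Proof of tractability.}
Suppose that the constraints are meet-closed. The condition $\nu\geq\mu$ fixes some indicators to $1$, so Step 1.3 can be carried out with \ref{F4}. We claim that throughout Algorithm~\ref{alg:meet} every solution $\sigma$ satisfies $\sigma\geq\mu$. This is true at the start. In Step 1.3, $\sigma$ obeys some list on the menu of $C$, so a matching $\nu\leq\sigma$ is found for that list, and the new $\mu$ is at most $\nu$. This proves the claim, and shows that a report of infeasibility is correct. The new $\mu$ is at least the old one and satisfies $C$, so some indicator has risen from $0$ to $1$. The algorithm therefore stops after polynomially many rounds, and it returns the least solution if there is any. The join-closed case is symmetric.

Suppose that the constraints are median-closed. For each constraint $C$, the indicator vectors of the stable matchings satisfying $C$ form a set closed under coordinatewise majority. Any such subset of a Boolean cube is exactly the solution set of the clauses with at most two literals that hold on it \citep{Schaefer}. Hence the solutions of the formula in Step 2.3 are exactly the indicator vectors of the stable matchings that satisfy all constraints. To test a clause in Step 2.2, fix its literals to be false and apply \ref{F4} to each list on the menu of $C$.

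To generate all solutions, fix the indicators one at a time in a depth-first search, and enter a branch only if the relevant test finds a solution in it. Within the given market, fixing an indicator is a constraint with a one-list menu that is preserved by all three operations, so the tests still apply. Every branch entered leads to a solution, distinct leaves are distinct solutions, and the depth is polynomial. The delay is therefore polynomial. \qed

\medskip
\noindent\textbf{Proof of hardness.}
Membership in \NP{} is clear. By assumption each of the three operations fails for some constraint of $\Gamma$ in some market. Trimming these markets gives three blocks, each carrying one constraint.
\begin{itemize}
\item The \emph{source} is trimmed to $\mu$ and $\nu$, which satisfy its constraint while $\mu\wedge\nu$ does not. So its constraint fails when all indicators are $0$.
\item The \emph{sink} is trimmed to $\sigma$ and $\tau$, which satisfy its constraint while $\sigma\vee\tau$ does not. So its constraint fails when all indicators are $1$.
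\item The \emph{clause block} is trimmed to $\mu_1,\mu_2,\mu_3$, which satisfy its constraint while their median $\mu_0$ does not. By Lemma~\ref{lem:trim}, for each indicator $x$ there is exactly one $i\in\{1,2,3\}$ with $x(\mu_i)\neq x(\mu_0)$. Call $i$ the \emph{owner} of $x$.
\end{itemize}

We reduce from satisfiability with three literals per clause and at most four occurrences of each variable, which is \NP-complete \citep{Tovey}. The network has five layers, in this order: a source for each variable, a switch $s_\ell$ for each literal $\ell$, a clause block for each clause, a switch $t_\ell$ for each literal, and a sink for each variable. For a variable $z$ with negation $\bar z$, using its own source and sink, impose
\[
X_\mu\imp s_z\imp t_z\imp X_\sigma
\qquad\text{and}\qquad
X_\nu\imp s_{\bar z}\imp t_{\bar z}\imp X_\tau .
\]
For a clause $\ell_1\vee\ell_2\vee\ell_3$, and each indicator $x$ of its block with owner $i$, impose
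\[
x\imp t_{\ell_i}\quad\text{if }x(\mu_0)=0,
\qquad\qquad
s_{\bar\ell_i}\imp x\quad\text{if }x(\mu_0)=1 .
\]
All implications point forwards.

Consider a state that satisfies all constraints. The source of $z$ has an indicator equal to $1$, so $s_z=1$ or $s_{\bar z}=1$. The sink has an indicator equal to $0$, so $t_z=0$ or $t_{\bar z}=0$. Since $s_\ell\leq t_\ell$, one literal of $z$ has $s_\ell=t_\ell=1$ and the other has $s_\ell=t_\ell=0$. Declare the first to be true. If all three literals of a clause were false, the implications would force every indicator of its block to take its value at $\mu_0$. The block would then be matched by $\mu_0$, violating its constraint. So the formula is satisfied.

Conversely, take a satisfying truth assignment and give $s_\ell$ and $t_\ell$ the value of $\ell$. Use $\mu$ and $\sigma$ in the source and sink of a true variable, and $\nu$ and $\tau$ for a false one. In each clause block use $\mu_i$, where $\ell_i$ is a true literal. An indicator with owner $i$ satisfies its implication because $t_{\ell_i}=1$ and $s_{\bar\ell_i}=0$. Any other indicator has its value at $\mu_0$, and so satisfies its implication as well. This is a state that satisfies all constraints.

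Each block carries at most one constraint and meets a bounded number of implications. Lemma~\ref{lem:link} completes the proof. \qed

\subsection*{Theorem \ref{thm:costs}}

\noindent\textbf{Proof of tractability.}
Call a stable matching feasible if it lies in all the domains. If all costs are worker-aligned, then the domains are meet-closed, and each cost is no larger at $\nu$ than at $\mu$ whenever $\nu\leq\mu$ are feasible. So the least feasible matching, found by Algorithm~\ref{alg:meet}, is optimal. The firm-aligned case is symmetric. If all costs are median-flat, then any feasible matching is optimal and Algorithm~\ref{alg:median} finds one.

If all costs are submodular, then the domains are closed under meet and join. Identify a matching with its set of indicators equal to $1$. The feasible matchings form a family closed under intersection and union, on which total cost is submodular. Algorithm~\ref{alg:meet} and its mirror image compute the least member, the greatest member, and the least member containing any given indicator. Given these data and a value oracle, a submodular function on such a family can be minimised in polynomial time \citep{Schrijver}. \qed

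\medskip
\noindent\textbf{Proof of hardness.}
Assume that none of the four properties is shared by all of $\Gamma$. By Lemma~\ref{lem:link} it suffices to show that minimising cost over the states of a network is \NP-hard.

Say that $\Gamma$ \emph{pushes up} if there are $\varphi\in\Gamma$, a market and a set $Y$ of its indicators, such that the minimum of $\varphi$ over stable matchings with all of $Y$ equal to $0$ is finite and exceeds the unrestricted minimum. Let $\alpha>0$ be the difference. Placing this block before a switch $s$ and imposing $Y\imp s$ contributes a constant plus $\alpha(1-s)$, once the block is matched optimally. Symmetrically, $\Gamma$ \emph{pushes down} if the same holds with $1$ in place of $0$. Then a block placed after $s$, with $s\imp Y$, contributes a constant plus $\beta s$ for some $\beta>0$. Both $\alpha$ and $\beta$ are rational.

We use the following observation. Let $\nu\leq\mu$ be stable matchings on which some $\varphi\in\Gamma$ is finite.
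\begin{equation}\label{eq:push}
\text{If $\varphi(\nu)>\varphi(\mu)$ then $\Gamma$ pushes up. If $\varphi(\nu)<\varphi(\mu)$ then $\Gamma$ pushes down.}
\end{equation}
Indeed, trim to $\mu$ and $\nu$ and let $Y$ contain all indicators. Setting them to $0$ leaves only $\nu$, and setting them to $1$ leaves only $\mu$.

\medskip
\emph{Case 1: $\Gamma$ pushes neither way.}
Suppose that in some market $\varphi(\mu)$ is finite but not minimal. Let $Y$ be the set of indicators equal to $0$ at $\mu$. As $\Gamma$ does not push up, the minimum is attained with all of $Y$ equal to $0$, that is, at some $\nu\leq\mu$. Then $\Gamma$ pushes down by \eqref{eq:push}, a contradiction. So every member of $\Gamma$ takes at most one finite value in each market. The failure of properties (ii), (iii) and (iv) now says that the domains are not all meet-closed, not all join-closed and not all median-closed. By Theorem~\ref{thm:constraints} it is \NP-hard to decide whether the optimum is finite.

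\medskip
In the other cases we reduce from finding the size of a smallest vertex cover of a graph $G$. The network has a switch $z_i$ for each vertex $i$.

\medskip
\emph{Case 2: $\Gamma$ pushes down but not up.}
Some $\varphi$ is not worker-aligned, so there are $\mu$ and $\nu$ of finite cost with $\varphi(\mu\wedge\nu)>\varphi(\mu)$. By \eqref{eq:push}, $\varphi(\mu\wedge\nu)=\infty$. Trim to $\mu$ and $\nu$. For each edge $ij$, place a copy of this block before the switches, with $X_\mu\imp z_i$ and $X_\nu\imp z_j$. If $z_i=z_j=0$ then its cost is infinite. Otherwise $\mu$ or $\nu$ is available, so its least cost is finite, and equals the unrestricted minimum because $\Gamma$ does not push up. Now charge $\beta z_i$ for each vertex. The optimum is a known constant plus $\beta$ times the size of a smallest vertex cover.

\medskip
\emph{Case 3: $\Gamma$ pushes up but not down.}
This is the mirror image of Case 2. A member that is not firm-aligned gives $\mu$ and $\nu$ of finite cost with $\varphi(\mu\vee\nu)=\infty$. Place the edge blocks after the switches, with $z_i\imp X_\mu$ and $z_j\imp X_\nu$, and charge $\alpha(1-z_i)$. The switches equal to $0$ form the vertex cover.

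\medskip
\emph{Case 4: $\Gamma$ pushes both ways.}
Some $\varphi$ is not submodular, so there are $\mu$ and $\nu$ of finite cost with
\[
\varphi(\mu)+\varphi(\nu)<\varphi(\mu\wedge\nu)+\varphi(\mu\vee\nu).
\]
Trim to $\mu$ and $\nu$. They are incomparable, so $X_\mu$ and $X_\nu$ are nonempty. Choose a rational $\theta$ with
\[
\varphi(\mu)+\varphi(\nu)-\varphi(\mu\vee\nu)<\theta<\varphi(\mu\wedge\nu),
\]
where either bound may be infinite. Surround the block by four switches, with $s^-\imp X_\mu\imp s^+$ and $t^-\imp X_\nu\imp t^+$. For a setting of these switches, let $h$ be the least cost of a compatible stable matching of the block ($\infty$ if there is none), plus the linear term
\begin{equation}\label{eq:linear}
(\theta-\varphi(\mu))\,s^+ +(\theta-\varphi(\nu))\,t^+ +\lambda\,(s^+-s^-+t^+-t^-).
\end{equation}
If $s^-=s^+$ and $t^-=t^+$, then the block is matched by $\mu\wedge\nu$, $\mu$, $\nu$ or $\mu\vee\nu$, according as $(s^+,t^+)$ is $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$. The middle two settings give $h=\theta$, and the outer two give $h>\theta$ by the choice of $\theta$. In every other setting with finite $h$, the multiplier of $\lambda$ is at least one. Fix a rational $\lambda$ so large that these settings also give $h>\theta$. There is then $\delta>0$ such that $h\geq\theta+\delta$ outside the two optimal settings.

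Choose a positive integer $r$ such that $r\delta\geq\beta$ and $r$ times the coefficient of each switch in \eqref{eq:linear} is an integer multiple of both $\alpha$ and $\beta$. Put $r$ copies of the block between the same four switches, and realise $r$ times \eqref{eq:linear} by blocks that push up or down. This gadget has constant size, and its least cost for each setting of the switches is $rh$ plus a constant.

For each edge $ij$ take a copy of the gadget, with $s^+\imp z_i$ and $t^+\imp z_j$. Charge $\beta z_i$ for each vertex. All implications point forwards if the blocks that push up come first, then the rest of the gadgets, then the $z_i$, and finally all blocks that push down. Up to the constant, the least cost of a gadget is $r\theta$ if its edge is covered by $\{i:z_i=1\}$, and at least $r\theta+\beta$ if not. An uncovered edge can thus be covered at no net cost. The optimum is again a known constant plus $\beta$ times the size of a smallest vertex cover. \qed

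\subsection*{Lemma \ref{lem:realise}, Theorem \ref{thm:blind} and Corollary \ref{cor:blind}}

\begin{proof}[Proof of Lemma~\ref{lem:realise}]
Suppose that the $\mu_i$ are stable in a market, and that $(w,f)$ lies in exactly one of $\mu_i$ and $\mu_j$. At both $w$ and $f$, the earlier of the two matchings is the one that agrees with $\mu_i\wedge\mu_j$ about this pair. So the orders induced by the chains are coherent.

Conversely, take coherent orders. Let the acceptable pairs be $\bigcup_i\mu_i$ and let $q(f)=\max\{1,|\mu_1(f)|\}$. Worker $w$ prefers $\mu_i(w)$ to $\mu_j(w)$ if $i\prec_w j$. For an acceptable pair $(w,f)$, let $\ell_f(w)$ be a $\preceq_f$-greatest index $i$ with $w\in\mu_i(f)$. Firm $f$ prefers workers with later $\ell_f$. All remaining comparisons are made arbitrarily.

Let $(w,f)\notin\mu_j$ be acceptable. Then $w$ is employed in $\mu_j$ and $f$ is full. Suppose that $w$ prefers $f$ to $\mu_j(w)$, and put $i=\ell_f(w)$. Then $i\prec_w j$, so $i\prec_f j$ by coherence. Every $w'\in\mu_j(f)$ has $j\preceq_f\ell_f(w')$ and so is preferred to $w$. Hence each $\mu_j$ is stable.

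The workers' chains induce the given orders by construction. If $\mu_i(f)\neq\mu_j(f)$, then some pair $(w,f)$ lies in exactly one of the two matchings. Both $\preceq_f$ and the chain of $f$ order $i$ and $j$ as $w$ does, so they agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $\mu,\nu$ have the same head counts and let $\mu',\nu'$ be a splicing of them. At each participant $v$, order the four assignments by putting $\mu'(v)$ before $\nu'(v)$ whenever these differ. If a pair lies in exactly one of two of the assignments, then at both its ends the earlier one is the one that agrees with $\mu'$ about the pair. So the orders are coherent. Lemma~\ref{lem:realise} gives a market $Q$, which we may take to contain the scope of $\varphi$, in which all four assignments are stable and
\[
\mu\wedge\nu=\mu',\qquad \mu\vee\nu=\nu'.
\]
In the same way there is a market $Q'$ with the roles of $\mu'$ and $\nu'$ exchanged. Since $\varphi$ is blind, its values are the same in both markets.

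\medskip
\emph{Submodularity, or either alignment, implies (b).}
We claim that $\varphi(\mu')+\varphi(\nu')\leq\varphi(\mu)+\varphi(\nu)$, and may assume that the right side is finite. If $\varphi$ is submodular, this follows from $Q$. If $\varphi$ is worker-aligned, then $Q$ gives $\varphi(\mu')\leq\varphi(\mu)$ and $Q'$ gives $\varphi(\nu')\leq\varphi(\nu)$. If it is firm-aligned, the same two inequalities come from $Q'$ and $Q$ respectively. Since $\mu,\nu$ is in turn a splicing of $\mu',\nu'$, equality holds.

\medskip
\emph{(c) implies (a).}
By Lemma~\ref{lem:chain}, each firm has the same two workforces under $\mu\wedge\nu$ and $\mu\vee\nu$ as under $\mu$ and $\nu$.

\medskip
\emph{(b) implies (c).}
Fix a market and let $D$ be its set of stable matchings of finite cost. If $D$ is empty, let every $\varphi_f$ be infinite. Otherwise note that $\mu\wedge\nu,\mu\vee\nu$ is a splicing of any stable $\mu,\nu$, by Lemma~\ref{lem:chain}. Hence
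\begin{equation}\label{eq:modular}
\varphi(\mu\wedge\nu)+\varphi(\mu\vee\nu)=\varphi(\mu)+\varphi(\nu),
\end{equation}
and $D$ is closed under meet and join. Put $D_f=\{\sigma(f):\sigma\in D\}$.

We first show that a stable $\mu$ with $\mu(f)\in D_f$ for every $f$ belongs to $D$. For every participant $v$ some member of $D$ agrees with $\mu$ at $v$. For an employed worker, use a member that agrees with $\mu$ at the employer, and for an unemployed one use \ref{F1}. So $\mu$ lies between the least and the greatest member of $D$. Let $\nu$ be the greatest member of $D$ with $\nu\leq\mu$, and suppose that the set $U$ of participants at which $\nu$ and $\mu$ differ is nonempty. Among the members of $D$ that are at least $\nu$ and differ from $\nu$ somewhere in $U$, choose a minimal one, $\tau$. Such members exist, since the greatest member of $D$ is one.

Let $v\in U$, and take $\sigma\in D$ with $\sigma(v)=\mu(v)$. Suppose that $\tau(v)$ were strictly later than $\mu(v)$ in the chain of $v$. Then $(\sigma\vee\nu)\wedge\tau$ would be a member of $D$ between $\nu$ and $\tau$ that gives $v$ the partners $\mu(v)$, contradicting the minimality of $\tau$. Therefore $\rho=\mu\wedge\tau$ agrees with $\tau$ on $U$. Outside $U$ the matchings $\mu$ and $\nu$ agree and $\tau\geq\nu$, so there $\rho$ agrees with $\nu$. It follows that $\rho$ and $(\nu\cap\tau)\cup((\nu\cup\tau)\setminus\rho)$ form a splicing of $\nu,\tau$, and so $\rho\in D$ by (b). But $\nu<\rho\leq\mu$, contradicting the choice of $\nu$. Hence $\mu=\nu\in D$.

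We next show that $\varphi$ is linear on $D$. Take a maximal chain $\nu_0<\nu_1<\dots<\nu_r$ in $D$, and for each $i\geq1$ an indicator $x_i$ that is $0$ at $\nu_{i-1}$ and $1$ at $\nu_i$. For $\mu\in D$, the matching $(\mu\wedge\nu_i)\vee\nu_{i-1}$ lies in $D$ between $\nu_{i-1}$ and $\nu_i$. So it equals $\nu_i$ if $x_i(\mu)=1$ and $\nu_{i-1}$ otherwise. Applying \eqref{eq:modular} to $\mu\wedge\nu_i$ and $\nu_{i-1}$ gives
\[
\varphi(\mu\wedge\nu_i)-\varphi(\mu\wedge\nu_{i-1})=x_i(\mu)\,\big(\varphi(\nu_i)-\varphi(\nu_{i-1})\big).
\]
Summing over $i$ expresses $\varphi(\mu)-\varphi(\nu_0)$ as a fixed linear combination of indicators. Each $x_{w,f}(\mu)$ is the number of pairs $(w,g)\in\mu$ with $g$ ranked below $f$. So there are rational weights $c(w,f)$ such that $\varphi(\mu)=\varphi(\nu_0)+\sum_{(w,f)\in\mu}c(w,f)$ on $D$.

Finally let $\varphi_f(A)=\sum_{w\in A}c(w,f)$ for $A\in D_f$ and $\varphi_f(A)=\infty$ otherwise, and add the constant $\varphi(\nu_0)$ at one firm. This gives (c).
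\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blind}]
(i) A blind constraint that is meet-closed or join-closed is worker-aligned or firm-aligned as a cost function. By Theorem~\ref{thm:blind} it is submodular, hence closed under both operations, and hence median-closed. So a blind constraint that is not median-closed fails all three conditions, and Theorem~\ref{thm:constraints} applies to the language of its copies.

(ii) By Theorem~\ref{thm:blind}, each of the first three properties in Definition~\ref{def:costs} implies separability, which implies submodularity. Now apply Theorem~\ref{thm:costs}. A finite median-flat cost is constant on the stable matchings of each market, and so is separable.

(iii) Restrictions on individual workforces are preserved by meets, by Lemma~\ref{lem:chain}, so the meet of all solutions is a worker-optimal solution. Conversely, suppose that worker-optimal solutions always exist. Let $\mu,\nu$ have the same head counts and satisfy the constraint, and let $\mu',\nu'$ be a splicing. In the market $Q$ above, every employed worker has its favourite acceptable firm under $\mu'$, so $\mu'$ is the least stable matching. The worker-optimal solution is at most $\mu\wedge\nu=\mu'$ and therefore equals $\mu'$. Likewise $Q'$ shows that $\nu'$ satisfies the constraint. As splicing is symmetric, Theorem~\ref{thm:blind}(b) holds. The permitted workforces are those on which the functions $\varphi_f$ of (c) are finite.
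\end{proof}

\subsection*{Theorem \ref{thm:explicit}}

\begin{proof}[Proof of (i)]
Forced pairs, forbidden pairs and either--or constraints are median-closed, and so are their conjunctions. Conversely, suppose that the constraint given by $R$ is median-closed. If $R$ is empty, force and forbid the same pair. Otherwise we claim that, with coordinatewise operations,
\begin{equation}\label{eq:between}
r^1,r^2,r^3\in R\ \text{ and }\ \operatorname{maj}(r^1,r^2,r^3)\leq y\leq r^1\vee r^2\vee r^3\quad\Longrightarrow\quad y\in R .
\end{equation}
Take $k$ separate cyclic markets, with $e_j$ playing the role of $e$ in the $j$th. There let $\mu_i$ be $L_1$ if $r^i_j=1$ and $L_0$ otherwise, with one exception: if exactly one of $r^1_j,r^2_j,r^3_j$ is $1$ and $y_j=1$, then the other two matchings use $L_0$ and $L_2$. The three matchings are stable and satisfy the constraint, and their median contains $e_j$ exactly when $y_j=1$. This proves \eqref{eq:between}.

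By \eqref{eq:between}, $R$ is closed under majority and under $\vee$, so it has a greatest element $u$. Applied to the triple $r,r,u$, it also shows that $R$ contains every $y$ with $r\leq y\leq u$ for some $r\in R$.

Now suppose that $y$ obeys every forced pair, forbidden pair and either--or constraint that holds throughout $R$. The forbidden pairs give $y\leq u$. For any coordinates $i$ and $j$, possibly equal, the other two kinds give some $r\in R$ with $r_i\leq y_i$ and $r_j\leq y_j$. Then $r\vee y$ lies in $R$ and agrees with $y$ at $i$ and $j$. So $y$ satisfies every clause of at most two literals that holds on $R$. As $R$ is closed under majority, $y\in R$.
\end{proof}

\begin{proof}[Proof of (ii)]
The stable matchings of a market have the same head counts, and a median gives each participant its partners in one of the three matchings. So the product condition is sufficient.

Conversely, let $p$ and $p'$ be admissible tuples with the same head counts, and let $K'\subseteq K$. It suffices to show that the tuple equal to $p$ on $K'$ and to $p'$ elsewhere is admissible. For each $v\in K$ with positive head count we build a separate group of participants. On the side of $v$ it has $v_0=v$ and two new participants $v_1,v_2$. On the other side it has disjoint sets $A_1,A_2,A_3$ of new participants, with multisets of types $p_v$, $p'_v$ and $p_v$. These sets are singletons if $v$ is a worker. Let $\mu_i$ give $v_l$ the partners $A_{i+l}$, with indices modulo three.

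The assignments $\mu_1,\mu_2,\mu_3$ have the same head counts and satisfy the constraint. They give each member of a group three different sets of partners, so any linear order shared by the whole group is coherent. Put index $1$ in the middle for the groups of $K'$, and index $2$ in the middle for the others. In the market given by Lemma~\ref{lem:realise}, the median has profile $p_v$ at each $v\in K'$ and $p'_v$ at each other $v\in K$. So this tuple is admissible.
\end{proof}

\section{Example showing that links must point forwards}\label{app:cycle}

It is tempting to make two switches equal by linking them in both directions. Mark the participants of the second switch with primes, and add the links for $x_{u_1,g_1}\imp x_{u_1',g_1'}$ and for its converse. The four lists of acceptable partners that change become
\begin{align*}
u_1&:\ g_1,\ g_1',\ g_2 & g_1&:\ u_2,\ u_1',\ u_1\\
u_1'&:\ g_1',\ g_1,\ g_2' & g_1'&:\ u_2',\ u_1,\ u_1'.
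\end{align*}
Consider the matching $\{(u_1,g_1'),(u_1',g_1),(u_2,g_2),(u_2',g_2')\}$. Workers $u_2$ and $u_2'$ have their first choices, and the first choices of $u_1$ and $u_1'$ rank them last. So the matching is stable, although it uses both links. A constraint on $u_1$ would now see an employer from outside its block, and might accept it. This is why the proof of Theorem~\ref{thm:constraints} obtains equalities by squeezing switches between a source and a sink, and why Case 4 of Theorem~\ref{thm:costs} obtains them from a penalty.

\end{document}
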